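# Counterexamples and matching upper bounds settle the time complexity of the original cover tree algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2006, Beygelzimer, Kakade, and Langford claimed that a cover tree on $n$ points with expansion constant $c$ supports a nearest neighbor search in time $O(c^{12}\log n)$, and an insertion or removal in time $O(c^6\log n)$. Elkin and Kurlin refuted a key step of both proofs and later proved bounds for modified algorithms. Their counterexamples do not decide whether the original claims are true.

This paper finds the worst-case costs of the original algorithms up to absolute constant factors. Insertion costs $\Theta(c^5\log_c n)$, search costs $\Theta(c^6\log_c n)$, and removal costs $\Theta(c^7\log_c n)$. Building the tree by $n$ insertions costs $\Theta(c^4n\log_c n)$. The number of iterations, which the past proofs miscounted, is $\Theta(c\log n)$.

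Hence the claims for insertion and search hold in a stronger form, with no assumption on the aspect ratio. The claim for removal is false.

## 1. Introduction: the cost of cover trees and past work

A cover tree stores a finite reference set $R$ from a metric space so that the exact nearest neighbor of a query point can be found quickly. Its efficiency is measured by the parameter below. We write $d$ for the metric and $\bar B(p,t)$ for the closed ball with center $p$ and radius $t$.

**Definition 1.1** (expansion constant [7]). For a finite metric space $A$, the *expansion constant* $c(A)$ is the least $c\ge2$ such that $|\bar B(x,2t)\cap A|\le c\,|\bar B(x,t)\cap A|$ for all $x\in A$ and $t\ge0$. ■

**Problem 1.2** (cost of the original algorithms). Determine the worst-case costs of the algorithms Find-Nearest, Insert and Remove of [1] in terms of the size $n$ and the expansion constant $c$. In particular, decide whether the bound $O(c^{12}\log n)$ of [1, Theorem 5] and the bound $O(c^6\log n)$ of [1, Theorem 6] hold. ■

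**Gaps in the past proofs.** Curtin [2, Section 5.3] noticed that [1] does not justify its estimate of the number of iterations by the depth of the tree. Elkin and Kurlin [4] constructed a tree of depth $O(\sqrt n)$ on which Insert and Find-Nearest make $n-O(1)$ iterations. By Theorem 1.3 below, any such dataset has $c=\Omega(n/\log n)$, so the claimed time bounds hold for it trivially.

**Compressed cover trees.** The closest positive results are in [5]. For modified algorithms, that paper proves the construction time $O(c_m^8c^2n\log n)$ and the search time $O(c_m^{10}c^2\log n+c^3)$ for one neighbor. Here $c_m\le c$ is a minimized expansion constant.

**Further studies.** The logarithmic bounds for parallel cover trees [6] assume a bounded aspect ratio. The deletion time in [9] also depends on this ratio. A comparison from 2026 [3, Table 1] still lists a bounded aspect ratio among the assumptions of the original cover tree. Metric skip lists [3, 7] avoid this assumption by randomization and use more space.

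**New results.** We solve Problem 1.2. The algorithms and their costs are specified in Definitions 2.2, 2.3 and 6.1.

**Theorem 1.3** (exact worst-case costs). *Let $p$ be the point that is inserted, queried or removed. Assume that $A=R\cup\{p\}$, or $A=R$ in the case of construction, satisfies $|A|\le n$ and $c(A)\le c$.*

*(a) For all $2\le c\le n$, the last column of Table 1 gives upper bounds for every cover tree and every insertion order.*

*(b) For all $c\ge40$ and $n\ge c^8$, each of these bounds is attained up to an absolute constant factor, on a tree built by Insert itself.*

**Table 1.** Past and new bounds in terms of $c$ and $n$.

| Quantity | Claimed in [1] | Proved in [5] for modified algorithms | Original algorithms, this paper |
|---|---|---|---|
| iterations of one descent | bound via depth, refuted in [4] | $O(c^2\log n)$ | $\Theta(c\log n)$ |
| construction | $O(c^6n\log n)$ | $O(c^{10}n\log n)$ | $\Theta(c^4n\log_c n)$ |
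| one insertion | $O(c^6\log n)$ | $O(c^{10}\log n)$ | $\Theta(c^5\log_c n)$ |
| one search | $O(c^{12}\log n)$ | $O(c^{12}\log n)$ | $\Theta(c^6\log_c n)$ |
| one removal | $O(c^6\log n)$ | not treated | $\Theta(c^7\log_c n)$ |

Part (a) is proved in Theorems 4.1, 4.3, 5.1 and 6.2. Part (b) is proved in Examples 4.2, 4.4, 5.2, 5.3 and Counterexample 6.3. Remark 5.4 improves the bounds of [5] in terms of $c_m$ as well. The lower bounds concern the algorithms of [1], not all possible data structures.

We use several earlier ideas. Packing disjoint balls, and deducing growth from an occupied annulus, come from [1, Lemmas 4.1 and 4.2]. Charging iterations to annuli, and treating the scales below $d(p,R)$ separately, appear in [5]. Metric graphs served as hard datasets in [4]. The main new ingredients are a packing bound summed over all levels (Lemma 2.5) and weighted graphs that attain it (Section 3).

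## 2. Original cover trees and their descents

**Definition 2.1** (cover tree [1]). A *cover tree* on $R$ assigns the level $\infty$ to one point, the root, and an integer level $l(x)$ to every other point. The cover sets $C_i=\{x\in R: l(x)\ge i\}$ satisfy two conditions.

- *Separation:* distinct points of $C_i$ are more than $2^i$ apart.
- *Covering:* each non-root point $x$ has a chosen parent in $C_{l(x)+1}$ within distance $2^{l(x)+1}$.

For $y\in C_i$, the set $\mathrm{Children}(y,i)$ consists of $y$ and its children of level $i-1$. ■

Summing along a chain of parents gives $d(x,C_i)<2^{i+1}$ for all $x\in R$.

**Definition 2.2** (descents and their cost). A *descent* towards a point $p$ starts with $Q_i=\{\text{root}\}$ for all large $i$. Iteration $i$ *examines* the points of $P_i=\bigcup_{y\in Q_i}\mathrm{Children}(y,i)$ and sets
$$Q_{i-1}=\begin{cases}\{x\in P_i: d(p,x)\le 2^i\}&\text{in Insert and Remove},\\ \{x\in P_i: d(p,x)\le d(p,P_i)+2^i\}&\text{in Find-Nearest}.\end{cases}$$
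Find-Nearest returns a closest point of the final set. Iteration $i$ is *idle* if $Q_i=P_i=Q_{i-1}$, and *active* otherwise. Only active iterations are executed and counted. The *cost* of the descent is the sum of $|P_i|$ over them. ■

This cost is proportional to the running time when distances, arithmetic and integer logarithms take constant time. Indeed, store the children of each point by decreasing level. One pass over $Q_i$ then finds the next level at which a child appears or a point is discarded. Our lower bounds on costs count evaluations of distances between distinct pairs of points, so they do not depend on how idle iterations are skipped.

**Definition 2.3** (Insert [1, Algorithm 2], see also the correction in [8]). After the descent towards $p\notin R$, take the least $i$ with $d(p,Q_i)\le2^i$. Set $l(p)=i-1$ and choose as the parent any point of $Q_i$ within $2^i$ of $p$. For an ordered set $X$, let $T(X)$ be a tree obtained by inserting its points in order. ■

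**Lemma 2.4** (sets visited by a descent). *In Insert and Remove,*
$$Q_i=C_i\cap\bar B(p,2^{i+1}),\qquad P_i\subseteq C_{i-1}\cap \bar B(p,6\cdot2^{i-1}).$$
*In Find-Nearest,*
$$Q_i=C_i\cap\bar B\big(p,d(p,C_i)+2^{i+1}\big),\qquad P_i\subseteq C_{i-1}\cap\bar B\big(p,d(p,R)+10\cdot2^{i-1}\big).$$

*Proof.* Use downward induction on $i$. Any $x\in C_{i-1}$ belongs to $\mathrm{Children}(y,i)$ for some $y\in C_i$ with $d(x,y)\le2^i$. In the first case, $d(p,x)\le2^i$ implies $y\in Q_i$, which gives the formula for $Q_{i-1}$.

In the second case, $d(p,x)\le d(p,C_{i-1})+2^i$ implies $y\in Q_i$, because $d(p,C_{i-1})\le d(p,C_i)$. In particular, $d(p,P_i)=d(p,C_{i-1})$, and the formula for $Q_{i-1}$ follows. The inclusions for $P_i$ follow from covering and $d(p,C_i)\le d(p,R)+2^{i+1}$. □

Thus Insert assigns the level
$$l(p)=\min\{i: d(p,C_i)\le 2^i\}-1.\tag{1}$$
In particular, $l(p)=j$ if all earlier points are farther than $2^j$ from $p$ and some point of $C_{j+1}$ is within $2^{j+1}$.

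For the upper bounds, fix any set $A\supseteq R$ with $|A|\le n$ and $c(A)\le c\le n$. The notation $|\bar B(x,t)|$ counts points of $A$. For an arbitrary point $p$, put $V(t)=|\bar B(p,t)\cap(A\cup\{p\})|$, so that $1\le V(t)\le n+1$. Any ball that is centered in $A$ and contains $\bar B(p,t)$ has at least $V(t)/2$ points of $A$. Concavity of the logarithm gives
$$\min\{u,g-1\}\le \frac{u\ln g}{\ln(1+u)}\qquad\text{for }u>0,\ g\ge1.\tag{2}$$

A single level can have about $c^k$ points near $p$. The next lemma shows that this forces the balls around $p$ to grow by a factor of about $c$, which can happen only $O(\log_c n)$ times.

**Lemma 2.5** (packing over all levels). *For any integer $k\ge3$, the set*
$$N_k(p)=\{x\in R: d(p,x)\le(2^{k-1}-1)\,2^{l(x)-1}\}$$
*has at most $1+2k\,c^k\log_c n$ points.*

*Proof.* For $x\in N_k(p)\setminus\{p\}$, let $e(x)$ be the largest integer $e\le l(x)$ with $d(p,x)>3\cdot2^{e-2}$. Fix $e$, and put $F_e=\{x:e(x)=e\}$ and $\rho=2^{e-1}$. Every $x\in F_e$ satisfies
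$$3\rho/2<d(p,x)\le(2^{k-1}-1)\rho.$$
The second inequality is the definition of $N_k(p)$ if $e=l(x)$. Otherwise the maximality of $e$ gives $d(p,x)\le3\rho$.

Since $F_e\subseteq C_e$, the balls $\bar B(x,\rho)$ for $x\in F_e$ are disjoint. They lie in $\bar B(p,2^{k-1}\rho)\setminus\bar B(p,\rho/2)$. We estimate their sizes in two ways.

First, $\bar B(x,2^k\rho)\supseteq\bar B(p,2^{k-1}\rho)$. Hence $|\bar B(x,\rho)|\ge c^{-k}|\bar B(p,2^{k-1}\rho)|$, so $|F_e|\le c^k$.

Second, $\bar B(x,2^{k-1}\rho)\supseteq\bar B(p,\rho/2)$. Hence $|\bar B(x,\rho)|\ge c^{1-k}V(\rho/2)/2$, so
$$|F_e|\le2c^{k-1}(g_e-1),\qquad\text{where } g_e=V(2^{e+k-2})/V(2^{e-2}).$$

By (2), $|F_e|\le2c^k\ln g_e/\ln(c+1)$. Telescoping gives $\sum_e\ln g_e\le k\ln(n+1)$. Finally, $\ln(n+1)/\ln(c+1)\le\log_c n$ because $n\ge c$. □

Call iteration $i$ *local* if $P_i\subseteq\bar B(p,15\cdot2^{i-1})$.

**Lemma 2.6** (local iterations). *Suppose that the local iterations of a descent examine $m$ distinct points. Then the active local iterations have total cost at most $7m$, and their number is $O(c\log n)$.*

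*Proof.* Each point enters the descent once and is discarded at most once, so there are at most $2m$ active local iterations. By separation, at most one point of $P_i$ is within $2^{i-2}$ of $p$. In a local iteration, every other point $x\in P_i$ satisfies
$$2^{i-2}<d(p,x)\le2^{i+3}.\tag{3}$$
A fixed point satisfies (3) for at most five values of $i$. Hence the cost is at most $2m+5m$.

Every active local iteration has a point satisfying (3), since a lone point within $2^{i-2}$ of $p$ makes the iteration idle. So the number of these iterations is at most five times the number of integers $s$ for which some $x\in R$ has $t=d(p,x)\in(2^s,2^{s+1}]$.

For such $x$, the ball $\bar B(x,3t/4)$ lies in $\bar B(p,2^{s+2})\setminus\bar B(p,2^{s-2})$, while $\bar B(x,3t/2)\supseteq\bar B(p,2^{s-2})$. Therefore
$$V(2^{s+2})\ge\Big(1+\frac1{2c}\Big)V(2^{s-2}).$$
By telescoping, there are at most $4\ln(n+1)/\ln(1+\frac1{2c})=O(c\log n)$ such integers $s$. □

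## 3. Challenging datasets with a prescribed expansion constant

In all lower bounds, $c\ge40$ and $n\ge c^8$. We fix
$$b=\lfloor c/20\rfloor\ge2,\qquad a=33/32,\qquad \eta=4a-4=1/8.$$
We first design small weighted spaces and then replace their vertices by clusters of points. Rescaling always means multiplying all distances by a power of 2, which only shifts levels. A *segment* is a rescaled copy of $\{1,\dots,m\}\subset\mathbb R$. Its expansion constant is at most 3, since $\lfloor2t\rfloor\le2\lfloor t\rfloor+1$.

**Definition 3.1** (templates and blow-ups). A *template* is an ordered finite metric space $U$ with at least two vertices, positive weights $w$, and possibly one marked vertex $*$. It has *growth* $\gamma$ if, for all $t\ge0$,
$$w(\bar B(v,2t))\le\gamma\, w(\bar B(v,t)\setminus\{*\})\ \text{ for } v\ne *,\qquad w(\bar B(*,3t))\le\gamma\, w(\bar B(*,t)).$$
Let $\delta$ be the least distance between vertices. For each $v\in U$, take an ordered metric space $X_v$, called a *cluster*. Rescale it to diameter at most $\delta/4$ and identify its first point with $v$.

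The *blow-up* $X$ is the disjoint union of the clusters, with
$$d(z,z')=d(u,v)+\sigma(z)+\sigma(z')\qquad\text{for } z\in X_u,\ z'\in X_v,\ u\neq v.$$
Here $\sigma(z)=d(z,*)$ on $X_*$, and $\sigma=0$ on the other clusters. The order of $X$ lists $U$ first, and then the remaining points of each cluster in their own order. ■

This is a metric. Replacing the unmarked vertices by clusters of small diameter preserves the triangle inequality, and $X_*$ is then glued on at one point.

**Lemma 3.2** (properties of a blow-up).

*(a) If $Mw(v)\le|X_v|\le2Mw(v)$ for some $M>0$ and all $v$, then $c(X)\le\max\{2\gamma,\max_vc(X_v)\}$.*

*(b) In $T(X)$, the vertices of $U$ have the same levels and admissible parents as in $T(U)$, and their levels satisfy $2^l\ge\delta/2$. The points of $X_v\setminus\{v\}$ have the same levels and admissible parents as in $T(X_v)$, and their levels satisfy $2^l<\delta/4$.*

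*Proof.* (a) Let $z\in X_v$. If $t<\delta/2$, then $\bar B(z,2t)\subseteq X_v$, and we use $c(X_v)$. Now let $t\ge\delta/2$, so that $\bar B(z,t)\supseteq X_v$.

If $v\ne*$, then $\bar B(z,t)$ contains the clusters of $\bar B(v,t)\setminus\{*\}$, and $\bar B(z,2t)$ lies in the clusters of $\bar B(v,2t)$. If $v=*$, put $t'=t-\sigma(z)\ge\sigma(z)$. Then $\bar B(z,t)$ contains the clusters of $\bar B(*,t')$, and $\bar B(z,2t)$ lies in the clusters of $\bar B(*,3t')$. In both cases the ratio of sizes is at most $2\gamma$.

(b) The vertices of $U$ are inserted first, and covering gives $2^{l+1}\ge\delta$. Let $z\ne v$ have level $l$ in $T(X_v)$. Separation from $v$ gives $2^l<\delta/4$. For every $i\le l+1$, we therefore have $v\in C_i$ in $T(X)$, and all other clusters are farther than $2^i$ from $z$. By induction along the order, (1) gives the same level and admissible parents in both trees. □

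**Example 3.3** (hub tree $H_h$). For $h\in\{3,4,5\}$, let $H_h$ be the rooted tree whose leaves have rank 0 and whose root $o$ has rank $h$. A vertex of rank 1 has $b^2$ leaves below it. A vertex of rank $k\ge2$ has $b$ vertices of rank $k-1$ below it.

A vertex of rank $k$ has weight $b^k$ and height $t_k$, where $t_0=0$ and $t_k=2^{k-1}a$ for all $k\ge1$. The length of an edge is the difference of the heights of its ends, and $d$ is the path metric. The subtree of a vertex of rank $k\ge1$ has $b^{k+1}$ leaves, and its other vertices have total weight $kb^k$. ■

For a vertex $v$ of rank $j$, let $k(v,t)$ be the largest $k\in\{j,\dots,h+1\}$ with $t_k-t_j\le t$. Note that $o\in\bar B(v,t)$ if and only if $k(v,t)\ge h$.

**Lemma 3.4** (balls in a hub tree). *Let $k=k(v,t)$. The ball $\bar B(v,t)$ has at most $b^k$ leaves, and its weight is between $b^k$ and $(h+1)b^k$. Moreover, $k(v,2t)\le k+1$.*

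*Proof.* If $k=0$, the ball is a single leaf. If $k=h+1$, it contains all $b^{h+1}$ leaves, and the other vertices weigh $hb^h$.

Let $1\le k\le h$. The ball contains the ancestor of $v$ of rank $k$ and lies in its subtree. This gives the lower bound, and bounds the weight of non-leaves by $kb^k$. A leaf whose lowest common ancestor with $v$ has rank $k$ is at distance $2t_k-t_j=t_{k+1}-t_j>t$. Hence all leaves of the ball, if any, lie in the subtree of one vertex of rank $k-1$. There are at most $b^k$ of them.

Finally, if $k+2\le h+1$, then $2t<2t_{k+1}-2t_j\le t_{k+2}-t_j$. □

**Example 3.5** (templates for insertion and search). The template $U_{\rm ins}$ is $H_4$ with a marked vertex $*$ of weight $b^4$, joined to $o$ by an edge of length $\eta$. Its order is: $o$, the vertices of rank 2, the leaves, the rest.

The template $U_{\rm nn}$ is $H_5$ with four new vertices of weight $b^5$. The marked vertex $*$ is joined to $o$ by an edge of length $\eta$. The others form a path $o,z_0,z_1,z_2$ with edge lengths $1,2,4$. The order is: $z_2,z_1,z_0,o$, the vertices of rank 4, the vertices of rank 2, the leaves, the rest. ■

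**Lemma 3.6.** *Both templates have growth $10b$. In their trees, every leaf has level 1 and its parent has rank 2. In $T(U_{\rm nn})$, the set $C_2$ consists of $z_2$ and the vertices of ranks 2 and 4.*

*Proof.* A ball centered in $H_h$ contains a new vertex only if it contains $o$, in which case $k=k(v,t)\ge h$. So its weight is at most $(h+5)b^k\le10b^k$, and at least $b^k$ without $*$. A ball centered at a new vertex weighs at least $b^h$, while the whole template weighs at most $10b^{h+1}$. Lemma 3.4 now gives growth $10b$.

We compute the levels by (1). In $U_{\rm nn}$, the points $z_1,z_0,o$ get the levels $1,0,-1$. A vertex of rank 4 is at least $8a>8$ from all earlier points and is $8a+7\le16$ from the root $z_2$, so it gets level 3.

In both templates, a vertex of rank 2 is at least $4a>4$ from all earlier points. Its ancestor of rank 4 lies in $C_3$ at distance $6a\le8$, so it gets level 2. A leaf is at least $2a>2$ from all earlier points. Its ancestor of rank 2 is the only point of $C_2$ within distance 4, which determines its level and parent.

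The vertices of ranks 1 and 3 are within $2a$ of $C_2$, and $*$ is within $\eta$ of $o\in C_{-1}$. None of them enters $C_2$. □

**Example 3.7** (template for removal). Extend $H_3$ to a tree $G$ as follows. Join a marked vertex $*$ of weight $b^2$ to $o$ by an edge of length $\eta$. Join $b^2$ new vertices, called *anchors*, to each vertex of rank 2 by edges of length $2a$. Every anchor has weight $b$.

For a leaf $\lambda$ of $H_3$, let $\lambda_1,\lambda_2$ be its ancestors of ranks 1 and 2. Assign to $\lambda$ an anchor $y(\lambda)$ adjacent to $\lambda_2$, so that every anchor is used exactly $b$ times. Add a *twin* $\lambda'$ of weight $1/b$, joined to
$$\lambda,\quad\lambda_1,\quad *,\quad y(\lambda)\qquad\text{by edges of lengths}\qquad 2\eta,\quad a,\quad4,\quad4.$$
The template $U_{\rm rem}$ is the vertex set of this graph with the shortest path metric. It has $b^4$ twins, $b^3$ anchors, and total weight at most $7b^4$. Its order is: $*$, the twins, the anchors, the rest. ■

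**Lemma 3.8** (distances in $U_{\rm rem}$).

*(a) The twins do not change the distances between vertices of $G$. For $v\in G\setminus\{*\}$, we have $d(v,\lambda')=d(v,\lambda)$, except that $d(\lambda,\lambda')=2\eta$ and $d(y(\lambda),\lambda')=4$.*

*(b) We have $d(*,\lambda')=4$. Distinct twins satisfy $d(\lambda',\mu')\ge\max\{2a,d(\lambda,\mu)/2\}$.*

*Proof.* (a) Fix $v\in G\setminus\{*\}$, and let $f(u)$ be the claimed distance from $v$ to $u$. Each $f(u)$ is the length of a path from $v$. It suffices to check that $f$ changes along each edge by at most its length. This is clear on $G$. At a twin $\lambda'$, the values are as follows.

| Position of $v$ | $f(\lambda')$ | $f(\lambda)$ | $f(\lambda_1)$ | $f(*)$ | $f(y(\lambda))$ |
|---|---|---|---|---|---|
| $v=\lambda$ | $2\eta$ | $0$ | $a$ | $4+2\eta$ | $4a$ |
| $v=y(\lambda)$ | $4$ | $4a$ | $3a$ | $4+2\eta$ | $0$ |
| otherwise | $D+a$ | $D+a$ | $D$ | in $[D-3a+\eta,\,D+3a+\eta]$ | in $[D+a,\,D+3a]$ |

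Since $4a-\eta=4$, the last four values in each row differ from $f(\lambda')$ by at most $2\eta,a,4,4$, respectively.

(b) A path from $*$ to $\lambda'$ either starts with an edge of length 4 or passes through $o$, and $d(o,\lambda')=4a$. A path from $\lambda'$ to $\mu'$ leaves $\{\lambda,\lambda'\}$ and enters $\{\mu,\mu'\}$ by two different edges of length at least $a$. Finally, $d(\lambda',\mu')\ge d(\lambda,\mu')-2\eta\ge d(\lambda,\mu)/2$. □

**Lemma 3.9.** *The template $U_{\rm rem}$ has growth $10b$. In $T(U_{\rm rem})$, all twins are children of $*$ of level 1, and $C_2$ consists of $*$ and the anchors.*

*Proof.* We consider four kinds of centers. In the first three cases, we show that a ball weighs at most $8b^k$, and at least $b^k$ without $*$. The index $k$ increases by at most 1 when the radius doubles.

*A center $v\in H_3$.* Let $k=k(v,t)$. The part of the ball in $H_3$ weighs between $b^k$ and $4b^k$. If the ball contains a twin, it contains the corresponding leaf. If it contains $*$, it contains $o$. If it contains an anchor at some vertex of rank 2, it contains all $b^3$ leaves below that vertex, and the anchors there weigh $b^3$ in total. Thus the twins, the anchors and $*$ each add at most $b^k$.

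*A twin $\lambda'$.* If $t<2\eta$, then $\bar B(\lambda',2t)\subseteq\{\lambda,\lambda'\}$, so the ratio of weights is at most $b+1$. Otherwise let $k=k(\lambda,t)$. By Lemma 3.8, the balls $\bar B(\lambda',t)$ and $\bar B(\lambda,t)$ agree on $G\setminus\{*,y(\lambda)\}$, where they weigh between $b^k$ and $5b^k$. The points $*$ and $y(\lambda)$ appear only when $t\ge4$. Then $k\ge2$, so they add at most $2b^k$. If $\mu'\in\bar B(\lambda',t)$, then $\mu\in\bar B(\lambda,2t)$. Hence the ball has at most $b^{k+1}$ twins, of total weight at most $b^k$.

*An anchor $y$.* Put $k=1,2,3,4$ on the intervals $[0,2a)$, $[2a,4a)$, $[4a,8a)$, $[8a,\infty)$, respectively. The lower bounds come from $y$, its neighbor of rank 2, the vertex $o$, and the set of all leaves. The upper bounds are as follows.

- For $k=1$, the ball is $\{y\}$.
- For $k=2$, it contains at most $y$, one vertex of rank 2, $b$ vertices of rank 1, and $b$ twins.
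- For $k=3$, its leaves and anchors all belong to one vertex of rank 2, so it weighs at most $7b^3$.
- For $k=4$, use the total weight.

*The center $*$.* If $t<\eta$, then $\bar B(*,3t)\subseteq\{*,o\}$, so the ratio is at most $b+1$. Otherwise $o\in\bar B(*,t)$, and the ratio is at most $7b$.

It remains to apply (1). A twin is more than 2 from all earlier points and is exactly 4 from $*$, which is then the only point of $C_2$. An anchor is at least 4 from the twins, more than 4 from the earlier points of $C_2$, and $4+2\eta\le8$ from $*$. So it gets level 2. Each remaining non-leaf is within 4 of $*$, and each leaf is within $2\eta$ of its twin. None of these enters $C_2$. □

**Example 3.10** (nested datasets). Let $U$ be a marked template of growth $10b$ with $w(*)\le b^5\min_v w(v)$. Let $Z_0$ be a segment of $b^5$ points. Given $Z_s$, put $M=|Z_s|/w(*)$. Define $Z_{s+1}$ as the blow-up of $U$ in which $X_*=Z_s$ and every other cluster $X_v$ is a segment of $\lceil Mw(v)\rceil$ points.

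Since $Mw(v)\ge1$, Lemma 3.2(a) gives $c(Z_s)\le20b\le c$ for every $s$. For the three templates above, $|Z_{s+1}|/|Z_s|\le2w(U)/w(*)\le c^2$. Hence $|Z_s|\le n$ for
$$s=\lfloor(\log_c n-5)/2\rfloor=\Omega(\log_c n).\tag{4}$$
The set $Z_s$ contains $s$ nested blow-ups of $U$. ■

We will study one nested blow-up $X$ at a time, rescaling the whole dataset so that its template $U$ has the original edge lengths. Every template studied in this way has $\delta\le2\le\operatorname{diam}U$. Definition 3.1 and Lemma 3.2(b) then give the following facts about the tree on the whole dataset.

- The first point of $X$ lies in $C_2$.
- The other vertices of $U$ keep their levels and admissible parents, and the points of $X\setminus U$ have negative levels.
- All points outside $X$ are at least $4\operatorname{diam}X$ away from $X$.

Also, the non-first vertices of different nested copies of $U$ are different points.

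## 4. Cover tree construction

**Theorem 4.1** (one insertion). *Suppose that $R\subseteq A$, $|A|\le n$ and $c(A)\le c\le n$. For any point $p$, the descent of Insert or Remove makes $O(c\log n)$ iterations and costs $O(c^5\log_c n)$.*

*Proof.* By Lemma 2.4, all iterations are local. Every examined point satisfies $d(p,x)\le12\cdot2^{l(x)-1}$, so it belongs to $N_5(p)$. Apply Lemmas 2.5 and 2.6. □

**Example 4.2** (an insertion of cost $\Omega(c^5\log_c n)$). Take $Z_s$ for the template $U_{\rm ins}$, with $s$ as in (4). Let $p$ be the last point of $Z_0$, and put $R=Z_s\setminus\{p\}$. By Lemma 3.2(b), omitting $p$ does not affect the levels or admissible parents of other points.

Insert $p$ into $T(R)$. In any of the $s$ nested copies, the vertices of rank 2 are within $6a+\eta+\eta/4<8$ of $p$. By Lemma 2.4, they all belong to $Q_2$. By Lemma 3.6, all $b^5$ leaves are then examined. In total, at least $sb^5=\Omega(c^5\log_c n)$ distinct points are examined. ■

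On average over a whole construction, an insertion is cheaper by a factor of $c$. No assumption is needed on the expansion constants of the intermediate sets.

**Theorem 4.3** (whole construction). *If $|R|\le n$ and $c(R)\le c\le n$, then inserting the points of $R$ in any order costs $O(c^4n\log_c n)$.*

*Proof.* Insert never changes an assigned level. Put $\rho_x=2^{l(x)-1}$ for each non-root point $x$. This point is examined only during insertions of points of $\bar B(x,12\rho_x)$. By Lemma 2.6, the total cost is at most $7n+7S$, where
$$S=\sum_x|\bar B(x,12\rho_x)|=\sum_{z\in R}\ \sum_{x:\,d(z,x)\le\rho_x}\beta_x,\qquad \beta_x=\frac{|\bar B(x,12\rho_x)|}{|\bar B(x,\rho_x)|}.$$

Fix $z$. The points $x$ in the inner sum belong to $N_3(z)$ and, by separation, have distinct levels. Hence the ratios $g_x=|\bar B(z,16\rho_x)|/|\bar B(z,\rho_x)|$ satisfy $\sum_x\ln g_x\le4\ln n$.

We have $\beta_x\le c^4$ by Definition 1.1. The inclusions $\bar B(x,12\rho_x)\subseteq\bar B(z,16\rho_x)$ and $\bar B(z,\rho_x)\subseteq\bar B(x,2\rho_x)$ also give $\beta_x\le cg_x$. By (2),
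$$\beta_x\le c+c\min\{c^3,g_x-1\}\le c+\frac{c^4\ln g_x}{3\ln c}.$$
So the inner sum is at most $c|N_3(z)|+\frac43c^4\log_c n$. This is $O(c^4\log_c n)$ by Lemma 2.5. □

**Example 4.4** (a construction of cost $\Omega(c^4n\log_c n)$). Order $H_3$ by listing the vertices of rank 2, then the leaves, then the rest. By Lemma 3.4, this unmarked template has growth $4b$. The vertices of rank 2 are pairwise $4a$ apart. As in Lemma 3.6, they form $C_2$, and the leaves are their children of level 1.

Let $Y_1$ be the blow-up of $H_3$ by segments of $w(v)$ points. It has $N=b^4+3b^3\le c^4$ points. With unit weights, $Y_1$ is an unmarked template of growth $8b$. Let $Y_{t+1}$ be the blow-up of $Y_1$ in which every cluster is a copy of $Y_t$. Then $|Y_t|=N^t$ and $c(Y_t)\le16b\le c$.

Put $s=\lfloor\frac14\log_c n\rfloor\ge2$. For $2\le t\le s$, the set $Y_s$ contains $N^{s-t}$ copies of $Y_t$. In each copy, $N^t-N$ points are inserted after the template. Every such point is within $6a<8$ of all vertices of rank 2 of this template, so its insertion examines all $b^4$ leaves. Building $T(Y_s)$ therefore costs at least
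$$b^4\sum_{t=2}^sN^{s-t}(N^t-N)\ge\tfrac12(s-1)b^4N^s.$$

If $m=\lfloor n/N^s\rfloor\ge2$, blow up a segment of $m$ points with unit weights by copies of $Y_s$. Otherwise keep $Y_s$. The resulting set has between $n/2$ and $n$ points and expansion constant at most $c$. Its construction costs $\Omega(c^4n\log_c n)$. ■

## 5. Nearest neighbor search

**Theorem 5.1** (one search). *If $A=R\cup\{p\}$ satisfies $|A|\le n$ and $c(A)\le c\le n$, then Find-Nearest makes $O(c\log n)$ iterations and costs $O(c^6\log_c n)$.*

*Proof.* Put $r=d(p,R)$. By Lemma 2.4, every iteration with $5\cdot2^{i-1}\ge r$ is local. A point examined in a local iteration satisfies $d(p,x)\le30\cdot2^{l(x)-1}$, so it belongs to $N_6(p)$. Lemmas 2.5 and 2.6 give both bounds for these iterations.

Other iterations exist only if $r>0$. In that case, $p$ is the only point of $A$ in any ball $\bar B(p,t)$ with $t<r$. Hence $|\bar B(p,t)|\le c$ for $t<2r$, and $|\bar B(p,3r)|\le c^2$.

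Exactly one integer $i$ satisfies $r/10\le2^{i-1}<r/5$. For this $i$, we have $P_i\subseteq\bar B(p,3r)$, so the iteration costs at most $c^2$. All later iterations examine only points at distance less than $2r$ from $p$. There are at most $c$ such points, so at most $2c$ of these iterations are active. Altogether, the remaining iterations number at most $2c+1$ and cost at most $3c^2$. □

**Example 5.2** (a search of cost $\Omega(c^6\log_c n)$). Take $Z_s$ for the template $U_{\rm nn}$, and choose $s,p,R$ as in Example 4.2. Consider any nested copy, and put $t=d(p,o)$. By Lemma 3.6, the point of $C_2$ closest to $p$ is $z_2$, at distance $t+7$. Lemma 2.4 gives $Q_2=C_2\cap\bar B(p,t+15)$.

All vertices of rank 2 are at distance $t+14a<t+15$ from $p$. Hence all $b^6$ leaves are examined. The whole search examines at least $sb^6=\Omega(c^6\log_c n)$ distinct points. ■

**Example 5.3** (descents with $\Omega(c\log n)$ iterations). Let $U$ consist of a first vertex $u$ of weight 1 and a marked vertex $*$ of weight $b$, at distance 2. This template has growth $b+1$, and $l(*)=0$. Example 3.10 gives $|Z_s|\le b^5(1+2/b)^s$. So we can take
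$$s=\big\lfloor\tfrac b2\ln(n/b^5)\big\rfloor=\Omega(c\log n).$$
Choose $p$ and $R$ as before. In each nested copy, $d(p,u)\le5/2$, so $u\in Q_1$ in both kinds of descent. Then $*$ enters $P_1$, and this iteration is active. Different copies have different scales, so there are at least $s$ active iterations. ■

**Remark 5.4** (minimized expansion constant). By [5, Lemmas 1.5 and 2.2], a subset of $R$ with pairwise distances greater than $\delta$ has at most $c_m(R)^{\lceil\log_2(4t/\delta+1)\rceil}$ points in any ball of radius $t>\delta$. Apply this to $P_i$ with $t/\delta=6$ or $15$, and use our bound on the number of iterations. An insertion then costs $O(c_m^5c\log n)$, and a search costs $O(c_m^6c\log n+c^2)$. Thus the bounds of [5] quoted in Section 1 are improved even when $c_m$ is much smaller than $c$. ■

## 6. Challenges of removing a point

**Definition 6.1** (Remove [1, Algorithm 3]). To remove $p\in R$, run the descent towards $p$ and keep the lists $Q_j$. Delete $p$ from all $C_j$ and $Q_j$. Each former child $x$ of $p$, called an *orphan*, is processed as follows, in increasing order of levels.

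1. Set $j=l(x)+1$.
2. While $d(x,Q_j)>2^j$, promote $x$ into $C_j$ and $Q_j$, and increase $j$ by 1.
3. Choose a parent of $x$ in $Q_j$ within distance $2^j$.

The test in step 2 scans the list $Q_j$. A run of equal consecutive lists is stored once, and a run of empty lists is crossed in one step. An orphan promoted through all levels becomes the root. The *cost* is the cost of the descent plus the number of scanned entries. ■

Promotion preserves separation. Indeed, $d(p,x)\le2^j$, so every point of $C_j$ within $2^j$ of $x$ belongs to $Q_j$.

The pseudo-code in [1] deletes $p$ one level at a time, so an orphan may be attached to $p$ again and tested twice at one level. This does not affect the arguments below beyond a constant factor.

**Theorem 6.2** (one removal). *If $|R|\le n$ and $c(R)\le c\le n$, then Remove costs $O(c^7\log_c n)$.*

*Proof.* Theorem 4.1 bounds the descent. Let $C'_j$ be the cover sets after the removal, and put $Q'_j=C'_j\cap\bar B(p,2^{j+1})$. An orphan tested at level $j$ belongs to $Q'_{j-1}$. Each entry that it scans is a different point, which belongs to $Q'_j$. It suffices to bound $\sum_j\tau_j$, where $\tau_j$ counts the pairs $(x,y)\in Q'_{j-1}\times Q'_j$ with $x\ne y$.

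Put $\rho=2^{j-2}$. The balls $\bar B(x,\rho)$ for $x\in Q'_{j-1}$ are disjoint and lie in $\bar B(p,5\rho)$. Also, $\bar B(x,16\rho)\supseteq\bar B(p,12\rho)$ and $\bar B(x,8\rho)\supseteq\bar B(p,4\rho)$. The balls $\bar B(y,2\rho)$ for $y\in Q'_j$ are disjoint and lie in $\bar B(p,10\rho)$, and $\bar B(y,16\rho)\supseteq\bar B(p,8\rho)$. Hence
$$|Q'_{j-1}|\le\min\Big\{c^4\frac{V(5\rho)}{V(12\rho)},\ c^3\frac{V(5\rho)}{V(4\rho)}\Big\},\qquad|Q'_j|\le c^3\frac{V(10\rho)}{V(8\rho)}.\tag{5}$$
Multiplying these bounds gives $\tau_j\le\min\{c^7,c^6g_j\}$, where $g_j=V(2^{j+2})/V(2^j)$. Note that $\sum_j\ln g_j\le2\ln n$.

If $g_j\ge2$, then $\tau_j\le2c^6\min\{c,g_j-1\}$. By (2), these levels contribute at most $4c^7\log_c n$.

If $g_j<2$, then both sets in (5) have at most $2c^3$ points. By separation, each counted pair contains a point $z$ with $2^{j-2}<d(p,z)\le2^{j+1}$. A fixed $z$ satisfies this for at most three values of $j$, and it belongs to at most $4c^3$ pairs for each of them. All such points lie in the set $N_4(p)$ of the new tree. By Lemma 2.5 with $A=R$, these levels contribute at most $12c^3|N_4(p)|=O(c^7\log_c n)$. □

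**Counterexample 6.3** (to the statement of [1, Theorem 6] for removal). We show that Remove can evaluate $\Omega(c^7\log_c n)$ distances. This holds even if every scan stops at the first admissible parent. The lists may have any order fixed before the tests, with promoted points placed anywhere in them.

Take $Z_s$ for the template $U_{\rm rem}$, with $s$ as in (4). Since $*$ is the first vertex of this template, the marked vertices of all $s$ copies are the same point $p$. To ensure that $p$ is not the root, make one more blow-up as in Example 3.10, using the template of Example 5.3 with $X_*=Z_s$. The resulting set $R$ has $c(R)\le c$ and $|R|\le2b^5c^{2s}\le n$. Remove $p$ from $T(R)$.

Fix one of the $s$ copies. By Lemma 3.9, its $b^4$ twins are orphans of level 1, so each of them scans $Q_2$. Once $p$ is deleted, this list consists of the $b^3$ anchors and any promoted orphans.

We claim that no orphan promoted into $Q_2$ is an admissible parent for a twin. Such an orphan is within distance 4 of $p$. So it lies in $X_*\setminus\{p\}$, in $X_o$, or in the cluster of a twin or of a vertex of rank 1 or 2. In the last three kinds of clusters, every point is within 4 of an anchor and cannot be promoted into $C_2$. Every point of $X_o$ is at distance $4a>4$ from the twins. Every $z\in X_*\setminus\{p\}$ is at distance $4+\sigma(z)>4$ from them. This proves the claim.

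By Lemma 3.8, the only anchor within distance 4 of a twin $\lambda'$ is $y(\lambda)$. Hence the scan for $\lambda'$ must reach $y(\lambda)$. Every anchor serves exactly $b$ twins, so the scans in this copy evaluate at least
$$b\,(1+2+\dots+b^3)\ge b^7/2$$
distances. All copies together require at least $sb^7/2=\Omega(c^7\log_c n)$ evaluations.

This exceeds $c^6\log n$ by a factor of $\Omega(c/\log c)$, which is unbounded. Since $c(R)\le c$ and $|R|\le n$, the time of Remove is not $O(c(R)^6\log|R|)$. ■

## 7. Conclusions and further work

The counterexamples of [4] showed that the proofs of [1, Theorems 5 and 6] fail. Theorem 1.3 decides the statements themselves. The original Insert and Find-Nearest satisfy better bounds than were claimed, while the original Remove violates its claimed bound. The exact exponents of $c$ for construction, insertion, search and removal are $4,5,6$ and $7$.

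Our lower bounds use general metrics and specially chosen insertion orders. We do not know the exact exponents for Euclidean data or for random orders. Counterexample 6.3 also leaves open whether another method of finding parents for orphans can achieve the time $O(c^6\log n)$. The dual-tree algorithm discussed in [4, Section 6] is not treated here.
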